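# A Short Proof of Strong Convergence for the Adaptive Simultaneous Perturbation Method, with Corrected Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spall's adaptive simultaneous perturbation algorithm is a stochastic Newton method that estimates the Hessian as it runs. This paper gives a short, self-contained proof of its almost sure convergence theorem, in both the gradient-free and gradient-based settings. The proof follows the distance to the solution, using one elementary inequality and one scalar martingale. It keeps the original gain, noise, smoothness, and moment conditions, weakens the steepness condition (which cannot be met as printed), and drops the two coordinatewise conditions. It also makes explicit a condition behind the martingale step of the original proof, concerning the covariance and joint moments of the inverse Hessian and gradient estimates. That condition is automatic if the original condition on perturbations and measurements is read, like the noise condition, conditionally on the past and the current Hessian estimate. Two examples show that otherwise it cannot be omitted.**

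***Index Terms*—Adaptive estimation, almost sure convergence, martingales, simultaneous perturbation stochastic approximation (SPSA), stochastic Newton method.**

## I. Introduction

Stochastic approximation (SA) seeks the minimizer $\theta^*$ of a differentiable loss $L:\mathbf R^p\to\mathbf R$ from noisy measurements of $L$ or of its gradient $g$. The adaptive simultaneous perturbation (ASP) method of Spall [7] scales each step by the inverse of a running Hessian estimate. Its gradient-free form is called 2SPSA, and its gradient-based form 2SG. The main convergence result [7, Theorems 1a, 1b] states that the iterates tend to $\theta^*$ almost surely (a.s.). The remaining theory in [7] rests on it.

The proof in [7] shows in turn that the iterates are bounded, that they have a limit, and that the limit is $\theta^*$. It works with signs of individual coordinates, for which it needs two special conditions, C.5 and C.7. It also imports a bias estimate from [6] and substantial parts of the argument from [8]. Later papers adapt or inherit this analysis [4], [10], [11]. For instance, [10] retains a sign condition and assumes bounded iterates.

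The usual short route in SA, through the Robbins–Siegmund theorem [5], treats the bias as a summable error, and here it need not be summable. Dvoretzky's theorem [2] is better suited to such a bias. Jiang and Xiao [3] recently applied an extension of it to preconditioned methods, under quadratic steepness and linear growth conditions.

This paper gives a direct proof that needs neither C.5 nor C.7, has no separate boundedness step, and invokes no SA convergence theorem. Its closest antecedent is the proof of Dvoretzky's theorem by Derman and Sacks [1], on which [3] also builds. Reducing the noise to a scalar martingale and arguing from the last visit to a small ball are ideas from that line of work. The contribution here is to apply them straight to the ASP recursion through inequality (2.3), and to obtain the bias from a single sign reversal.

The statement in [7] requires a correction. Its steepness condition C.4 cannot hold near a differentiable minimum, so the printed theorem is true only vacuously. We use a weaker condition that can hold. The theorem is then false unless one also secures the martingale step (A2) of [7]. We state a condition M for this purpose. It is not in the printed list, but it follows from that list when C.2 is conditioned in the same way as C.0. We also verify it, under Lipschitz and rate conditions, when the gradient and Hessian estimates share their measurements.

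Section II recalls the algorithm and explains the idea of the proof. Section III states the results, and Section IV concludes. Appendix A contains the proofs, and Appendix B justifies the corrections.

## II. The Algorithm and the Idea of the Proof

### A. Basic Recursions

For $k\ge0$, the algorithm of [7] is

$$\hat\theta_{k+1}=\hat\theta_k-a_kP_kG_k,\qquad P_k=f_k(\overline H_k)^{-1},\tag{2.1a}$$

$$\overline H_k=\frac{k}{k+1}\overline H_{k-1}+\frac1{k+1}\hat H_k.\tag{2.1b}$$

Here $G_k$ estimates $g(\hat\theta_k)$, and $f_k$ takes symmetric positive definite values. The matrix $\hat H_k=(U_k+U_k^T)/2$ estimates the Hessian $H(\hat\theta_k)$, where

$$U_{k,\ell m}=\frac{G^{(1)}_{k\ell}(\hat\theta_k+c_k\Delta_k)-G^{(1)}_{k\ell}(\hat\theta_k-c_k\Delta_k)}{2c_k\Delta_{km}}\tag{2.2}$$

and $\Delta_k$ is a random perturbation with nonzero components.

### B. Gradient Estimates

In 2SPSA only noisy loss values $y(\cdot)$ are available, and

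$$G_{ki}=\frac{y(\hat\theta_k+c_k\Delta_k)-y(\hat\theta_k-c_k\Delta_k)}{2c_k\Delta_{ki}},\qquad G^{(1)}_{k\ell}(\theta)=\frac{y(\theta+\tilde c_k\tilde\Delta_k)-y(\theta)}{\tilde c_k\tilde\Delta_{k\ell}},$$

with a second perturbation $\tilde\Delta_k$. Write $\varepsilon_k^{(\pm)}$ for the errors $y-L$ at $\hat\theta_k\pm c_k\Delta_k$, and $\tilde\varepsilon_k^{(\pm)}$ for those at $\hat\theta_k\pm c_k\Delta_k+\tilde c_k\tilde\Delta_k$.

In 2SG, both $G_k$ and $G_k^{(1)}(\cdot)$ are noisy measurements of $g$. Write $e_k^{(\pm)}$ for the errors at $\hat\theta_k\pm c_k\Delta_k$.

### C. Motivation for the Proof

For vectors $x\neq0$ and $d$, expanding the right side of $2\|x\|\|x-d\|\le\|x\|^2+\|x-d\|^2$ gives

$$\|x-d\|\le\|x\|-\frac{x^Td}{\|x\|}+\frac{\|d\|^2}{2\|x\|}.\tag{2.3}$$

We take $x=\hat\theta_k-\theta^*$ and let $d$ be the step in (2.1a). The step is then tested against a *unit* vector, so its noise sums to a convergent series whether or not the iterates are bounded. Outside a ball around $\theta^*$, the bias is eventually smaller than the inward drift. The iterates must therefore keep returning to the ball, and late excursions from it are small.

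## III. Strong Convergence

Norms are Euclidean or spectral. Let $\{\mathcal F_k\}$ be any filtration such that $\hat\theta_k$ and everything generated before iteration $k$ are $\mathcal F_k$-measurable, and write $E_k=E(\cdot\mid\mathcal F_k)$. The matrix $\overline H_k$ may or may not be $\mathcal F_k$-measurable. Put

$$\xi_k=P_k(G_k-E_kG_k).$$

We keep the numbering of [7]. The positive constants $\delta,\rho$ may differ between conditions.

- **C.0:** $E(\varepsilon_k^{(+)}-\varepsilon_k^{(-)}\mid\mathcal F_k,\Delta_k)=0$ a.s.
- **C.1:** $a_k,c_k>0$, $a_k\to0$, $c_k\to0$, $\sum a_k=\infty$, and $\sum(a_k/c_k)^2<\infty$.
- **C.2:** $E|y(\hat\theta_k\pm c_k\Delta_k)/\Delta_{k\ell}|^{2+\delta}\le\rho$ and $|\Delta_{k\ell}|\le\rho$ for all $k,\ell$. Given $\mathcal F_k$, the components of $\Delta_k$ are independent and symmetric about $0$.
- **C.3:** Almost surely, $g$ is twice continuously differentiable within distance $\rho$ of $\hat\theta_k$, with second derivatives there bounded uniformly in $k$.
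- **C.4w:** Almost surely, for each $\tau>0$ there is an $\eta>0$, possibly random, such that
$$(\hat\theta_k-\theta^*)^TP_kg(\hat\theta_k)\ge\eta\|\hat\theta_k-\theta^*\|$$
for all sufficiently large $k$ with $\|\hat\theta_k-\theta^*\|\ge\tau$.
- **C.6:** $c_k^2P_k\to0$ a.s., and $E\|P_k\|^{2+\delta}\le\rho$ for all $k$.
- **M:** Almost surely,
$$\sum_k a_k\|E_k\xi_k\|<\infty,\tag{M.1}$$
$$\sum_k a_k^2E_k\big(\|P_kG_k\|^2+\|\xi_k\|^2\big)<\infty.\tag{M.2}$$

*Comments on the Conditions:* C.0–C.3 and C.6 are those of [7], with the conditioning on the past written out, as the martingale argument there requires. Our C.0 need not condition on $\overline H_k$.

C.4w weakens C.4 of [7], which asks for the same inequality at every $\theta$ and every $k\ge1$ with a single constant. C.4w also follows from the natural repair of C.4 that has $\rho\|\theta-\theta^*\|^2$ on the right. It holds, for example, when $L(\theta)=\|\theta\|^2/2$ and the eigenvalues of $P_k$ stay away from zero.

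Step (A2) of [7] treats $\sum a_k\xi_k$ as a martingale and bounds it by Hölder's inequality. The martingale property means $E_k\xi_k=0$, which (M.1) relaxes. Condition (M.2) is the bound that Hölder's inequality gives when the exponents suffice. For 2SPSA, the first alternative in part a) of the lemma amounts to reading C.2, like the printed C.0, conditionally on the past and $\overline H_k$.

For 2SG, C.0–C.2 are replaced as follows.

- **C.0′:** $E_kG_k=g(\hat\theta_k)$ a.s.
- **C.1′:** $a_k>0$, $\sum a_k=\infty$, and $\sum a_k^2<\infty$.
- **C.2′:** $E\|G_k\|^{2+\delta}\le\rho$ for all $k$.

The version of C.0′ in [7] conditions on $\overline H_k$. Under that version we may include $\overline H_k$ in $\mathcal F_k$, and (M.1) is automatic.

***Lemma—Sufficient Conditions for M:*** Assume C.6, together with C.1 and C.2 for 2SPSA or C.1′ and C.2′ for 2SG. Then M holds in either of the following cases.

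a) $P_k$ is $\mathcal F_k$-measurable, and at least one of these is true:

- the moment bound in C.2 (C.2′) holds with $E_k$ in place of $E$;
- $\delta\ge2$ in both C.2 (C.2′) and C.6;
- $\sup_k\|P_k\|<\infty$ a.s.

b) The algorithm is 2SPSA, and $\sup_kE\|c_k\tilde c_k\hat H_k\|^2<\infty$. On symmetric matrices, $A\mapsto f_k(A)^{-1}$ is bounded by a constant $\lambda_k$ and is Lipschitz with constant $\lambda_k^2$, where

$$\sum_k\lambda_k^2\left[\frac{a_k^2}{c_k^2}+\frac1{(k+1)^2c_k^2\tilde c_k^2}\right]<\infty.\tag{3.1}$$

Part b) lets $P_k$ depend on the perturbation and measurements used in $G_k$. The map $f_k(A)=(A^2)^{1/2}+\delta_kI$ recommended in [7] qualifies with $\lambda_k=p^{1/4}/\delta_k$. Then (3.1) holds, for example, if $\delta_k=1/\log(k+2)$ and $a_k,c_k,\tilde c_k$ decay with the recommended exponents $0.602$, $0.101$, $0.101$.

***Theorem 1a—2SPSA:*** Under C.0–C.3, C.4w, C.6, and M, $\hat\theta_k\to\theta^*$ a.s.

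***Theorem 1b—2SG:*** Under C.0′–C.2′, C.4w, C.6, and M, $\hat\theta_k\to\theta^*$ a.s.

The sign reversal used for the bias also shortens the proofs of [7, Theorems 2a, 2b] on the Hessian estimate, and needs only two derivatives of $L$. The following conditions collect the gain, moment, and noise properties used in those proofs. Their filtration need not be the one used in Theorems 1a and 1b.

- **H:** $c_k,\tilde c_k\to0$, $\sum((k+1)c_k\tilde c_k)^{-2}<\infty$, and $\sup_kE\|c_k\tilde c_kU_k\|^2<\infty$. The $2p$ components of $\Delta_k,\tilde\Delta_k$ are uniformly bounded and, given $\mathcal F_k$, independent and symmetric about $0$. Also, $E(\tilde\varepsilon_k^{(\pm)}-\varepsilon_k^{(\pm)}\mid\mathcal F_k,\Delta_k,\tilde\Delta_k)=0$.
- **H′:** $c_k\to0$, $\sum((k+1)c_k)^{-2}<\infty$, and $\sup_kE\|c_kU_k\|^2<\infty$. The components of $\Delta_k$ are as in H, and $E_k[(e_k^{(+)}-e_k^{(-)})/\Delta_{km}]=0$ for all $m$.

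***Theorem 2—Hessian Estimate:*** Suppose that $\hat\theta_k\to\theta^*$ a.s. and that $L$ is twice continuously differentiable near $\theta^*$. Under H for 2SPSA, or H′ for 2SG, $\overline H_k\to H(\theta^*)$ a.s.

## IV. Concluding Remarks

Following the distance to $\theta^*$ replaces the three stages of the original convergence proof by one estimate, and makes C.5 and C.7 unnecessary. The correlation between the Hessian and gradient estimates matters only through $E_k\xi_k$. This term vanishes when $P_k$ is fixed before the gradient is sampled, and it is harmless under part b) of the lemma. The asymptotic normality results of [7] are not treated here.

## Appendix A: Proofs of the Results in Section III

We use the following standard form of the martingale convergence theorem.

**(F)** *If $Z_k$ is real, integrable, and $\mathcal F_{k+1}$-measurable, and $\sum E_kZ_k^2<\infty$ a.s., then $\sum Z_k^2$ and $\sum(Z_k-E_kZ_k)$ converge a.s.*

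To see this, multiply $Z_k$ by the $\mathcal F_k$-measurable indicator of $\{\sum_{j\le k}E_jZ_j^2\le K\}$. The modified variables satisfy $\sum EZ_k^2\le K$, so the first series has finite mean and the second is an $L^2$-bounded martingale. Almost every path is unmodified for some integer $K$.

### Proof of Lemma

*a)* Here $E_k\xi_k=0$, which gives (M.1). Also,

$$E_k\|\xi_k\|^2\le E_k\|P_kG_k\|^2\le\|P_k\|^2E_k\|G_k\|^2.$$

Let $s_k=a_k/c_k$ for 2SPSA and $s_k=a_k$ for 2SG, so that $\sum s_k^2<\infty$. In the first two alternatives, $a_k^2E(\|P_k\|^2\|G_k\|^2)=O(s_k^2)$, by conditioning and by the Cauchy–Schwarz inequality, respectively. In the third, it suffices that $a_k^2E\|G_k\|^2=O(s_k^2)$. This proves (M.2).

*b)* Since $E\|G_k\|^2=O(c_k^{-2})$ and $\|P_k\|\le\lambda_k$, the series in (M.2) has finite mean by (3.1). For $k\ge1$, the matrix $Q_k=f_k(\frac{k}{k+1}\overline H_{k-1})^{-1}$ is $\mathcal F_k$-measurable, and $\|P_k-Q_k\|\le\lambda_k^2\|\hat H_k\|/(k+1)$. (Comparison with a predictable gain is a familiar device for adaptive gradient methods; see [9].) Because $E_k\xi_k=E_k[(P_k-Q_k)(G_k-E_kG_k)]$, the Cauchy–Schwarz inequality gives

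$$a_kE\|E_k\xi_k\|=O\left(\lambda_k^2\cdot\frac{a_k}{c_k}\cdot\frac1{(k+1)c_k\tilde c_k}\right).$$

This is summable by (3.1), which proves (M.1). Q.E.D.

For the example following the lemma, write $|A|=(A^2)^{1/2}$. If $Au=\alpha u$ and $Bv=\beta v$, then $u^T(|A|-|B|)v=(|\alpha|-|\beta|)u^Tv$, which is at most $|u^T(A-B)v|$ in modulus. So $A\mapsto|A|$ is $1$-Lipschitz in the Frobenius norm. The identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ then gives the stated $\lambda_k$.

### Proof of Theorem 1a (2SPSA)

Let $r_k=\|\hat\theta_k-\theta^*\|$ and $u_k=(\hat\theta_k-\theta^*)/r_k$, with $u_k=0$ if $r_k=0$. With $b_k=E_kG_k-g(\hat\theta_k)$, the step in (2.1a) is

$$d_k=a_kP_kG_k=a_k\big(P_kg(\hat\theta_k)+P_kb_k+\xi_k\big).\tag{A1}$$

*Part 1 (Bias):* Fix $k,i$, and put $\phi(v)=[L(\hat\theta_k+c_kv)-L(\hat\theta_k-c_kv)]/(2c_k)$. Let $\Delta_k'$ be $\Delta_k$ with the sign of its $i$th component reversed. By C.2, $G_{ki}$ is integrable, and $\Delta_k'$ and $\Delta_k$ have the same law given $\mathcal F_k$. Using C.0 and then averaging over the two signs,

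$$E_kG_{ki}=E_k\frac{\phi(\Delta_k)}{\Delta_{ki}}=E_k\frac{\phi(\Delta_k)-\phi(\Delta_k')}{2\Delta_{ki}}.$$

By the mean value theorem, the last quotient equals $\frac12[g_i(\hat\theta_k+c_kv)+g_i(\hat\theta_k-c_kv)]$ for some $v$ with $\|v\|\le\|\Delta_k\|$. The linear Taylor terms cancel, so by C.3 this is $g_i(\hat\theta_k)+O(c_k^2)$, uniformly over the bounded range of $v$. Thus $b_k=O(c_k^2)$, and C.6 gives

$$P_kb_k\to0\quad\text{a.s.}\tag{A2}$$

*Part 2 (Noise):* The vectors $d_k$ and $\xi_k$ are integrable because $P_k$ and $G_k$ are square integrable. By (M.2), we may apply (F) to $\|d_k\|$ and to $a_ku_k^T\xi_k$. The conditional means of the latter are absolutely summable by (M.1). Hence

$$\sum\|d_k\|^2\quad\text{and}\quad\sum a_ku_k^T\xi_k\quad\text{converge a.s.}\tag{A3}$$

*Part 3 (Descent):* Fix a sample point at which (A2), (A3), and C.4w hold. Fix $\tau>0$, and take $\eta$ from C.4w. By (A3), the numbers

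$$w_k=\frac{\|d_k\|^2}{2\tau}-a_ku_k^T\xi_k$$

form a convergent series. For all large $k$ we have $\|P_kb_k\|\le\eta/2$, so (2.3), (A1), and C.4w give

$$r_{k+1}\le r_k-\tfrac12\eta a_k+w_k\qquad\text{whenever }r_k\ge\tau.\tag{A4}$$

If $r_k\ge\tau$ for all large $k$, summing (A4) would give $r_k\to-\infty$, since $\sum a_k=\infty$. So $r_k<\tau$ infinitely often. For large $n$, let $m$ be the last index before $n$ with $r_m<\tau$. Summing (A4) over $m<k<n$ and using $r_{m+1}\le\tau+\|d_m\|$ gives

$$r_n\le\tau+\|d_m\|+\sum_{m<k<n}w_k.$$

As $n\to\infty$ we have $m\to\infty$, so the last two terms tend to zero. Therefore $\limsup r_n\le\tau$ for every $\tau>0$. Q.E.D.

### Proof of Theorem 1b (2SG)

By C.0′, $b_k=0$. Parts 2 and 3 apply unchanged. Q.E.D.

### Proof of Theorem 2

We begin as in [7]. By (F), $\sum(U_k-E_kU_k)/(k+1)$ converges a.s., entry by entry. By Kronecker's lemma and Cesàro averaging, it suffices to show that $E_kU_k\to H(\theta^*)$ a.s. The noise conditions allow $E_kU_k$ to be computed with exact measurements. Take $k$ so large that all possible evaluation points lie in a ball around $\theta^*$ on which $L$ is twice continuously differentiable.

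For 2SG, average (2.2) over the two signs of $\Delta_{km}$. By the mean value theorem, the result is $\frac12[H_{\ell m}(\hat\theta_k+c_kv)+H_{\ell m}(\hat\theta_k-c_kv)]$ with $\|v\|\le\|\Delta_k\|$.

For 2SPSA, average over the four sign choices of $(\Delta_{km},\tilde\Delta_{k\ell})$. This gives a mixed second difference quotient. By two applications of the mean value theorem, it equals

$$\tfrac12\big[H_{\ell m}(\hat\theta_k+c_kv+\tilde c_k\tilde v)+H_{\ell m}(\hat\theta_k-c_kv+\tilde c_k\tilde v)\big]$$

with $\|v\|\le\|\Delta_k\|$ and $\|\tilde v\|\le\|\tilde\Delta_k\|$. Both expressions tend to $H_{\ell m}(\theta^*)$, uniformly over the bounded ranges of $v$ and $\tilde v$. Q.E.D.

## Appendix B: Why the Printed Conditions Need Correction

### The Steepness Condition

As printed, C.4 requires $(\theta-\theta^*)^TP_kg(\theta)\ge\rho\|\theta-\theta^*\|$ for all $\theta$. Let $v$ be a unit eigenvector of $P_k$, with eigenvalue $\lambda>0$. Then $v^Tg(\theta^*+tv)\ge\rho/\lambda$ for all $t>0$. The mean value theorem gives $L(\theta^*+tv)-L(\theta^*)\ge\rho t/\lambda$, contradicting $g(\theta^*)=0$.

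We therefore test the statement in [7] with $\rho\|\theta-\theta^*\|^2$ on the right of C.4. The two examples below satisfy this repaired condition and all the others in [7, Theorem 1a], including C.0 conditioned on $\overline H_k$ and the following two.

- **C.5:** For each $i$ and $\rho>0$, on the event that $|(\hat\theta_k-\theta^*)_i|\ge\rho$ for all $k$, the sequence $(P_kg(\hat\theta_k))_i$ is a.s. eventually negative or eventually nonnegative.
- **C.7:** Write $t_{ki}=(\theta-\theta^*)_i(P_kg(\theta))_i$. For each $\tau>0$ and nonempty $S\subseteq\{1,\dots,p\}$, there is a $\rho'>\tau$ such that $\limsup_k|\sum_{i\notin S}t_{ki}|/|\sum_{i\in S}t_{ki}|<1$ a.s. whenever $|(\theta-\theta^*)_i|$ is below $\tau$ off $S$ and at least $\rho'$ on $S$.

In both examples $L(\theta)=\|\theta\|^2/2$, and the perturbation components are independent fair signs. With $n=k+1$, the gains are $a_k=1/n$ and $c_k=\tilde c_k=n^{-1/3}$.

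The conditions restrict $\tilde\varepsilon_k^{(+)}$ only through its effect on $\overline H_k$, and this error enters $(\hat H_k)_{11}$ with a nonzero coefficient. Given variables $z_k$, with $z_{-1}=0$, we may thus arrange that $(\hat H_k)_{11}=1+z_k-z_{k-1}$. Then $(\overline H_k)_{11}=1+z_k/n$, so a suitable $f_k$ makes $P_k$ any prescribed positive definite matrix function of $z_k$.

### Example 1: (M.1) Cannot Be Omitted

Let $p=2$, $\hat\theta_0=(1,0)^T$, and $\varepsilon_k^{(\pm)}=0$. Take

$$z_k=\Delta_{k1}\Delta_{k2},\qquad P_k=\begin{bmatrix}1&-z_k\\-z_k&2\end{bmatrix}.$$

Then $G_k=(\Delta_k^T\hat\theta_k)\Delta_k$ and $P_k\Delta_k=(0,\Delta_{k2})^T$, so the first coordinate never moves. Solving the recursion for the second coordinate gives

$$\hat\theta_k=\Big(1,\ -\frac1k\sum_{j<k}z_j\Big)^T\to(1,0)^T\ne\theta^*\quad\text{a.s.}$$

The iterates are bounded, and the eigenvalues of $P_k$ are fixed and positive. Hence C.0–C.3, the repaired C.4, C.6, and (M.2) hold. C.5 holds because $(P_k\hat\theta_k)_1\to1$ and $\hat\theta_{k2}\to0$. In C.7 with $S=\{i\}$, the numerator is $O(|\theta_i|)$ and the denominator is of order $\theta_i^2$. With $S=\{1,2\}$, the numerator is zero. What fails is (M.1): taking $\mathcal F_k$ to be the past, one finds $E_k\xi_k=-\hat\theta_k$.

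### Example 2: (M.2) Cannot Be Omitted

Let $p=1$ and $\hat\theta_0=0$. Take indicators $I_k$ with $\Pr(I_k=1)=1/n$ and fair signs $\sigma_k$, independent of one another and of the perturbations. Define

$$z_k=I_k\,\mathbf 1\Big\{|\hat\theta_k|\le\Big(1+\sum_{j<k}z_j\Big)^{-1}\Big\},\qquad P_k=n^{z_k/3}.$$

Let $\varepsilon_k^{(+)}=2n^{1/3}z_k\sigma_k\Delta_k$ and $\varepsilon_k^{(-)}=0$. Then

$$\hat\theta_{k+1}=(1-a_kP_k)\hat\theta_k-z_k\sigma_k,\qquad 0<a_kP_k\le1,\tag{B1}$$

so $|\hat\theta_k|\le2$ for all $k$. Conditions C.0–C.3, the repaired C.4, and C.6 hold with $\delta=1$, and C.7 is trivial for $p=1$. If $\mathcal F_k$ is generated by the past and $I_k$, then $E_k\xi_k=0$, so (M.1) holds.

Suppose that $z_k=1$ only finitely often. Then $\hat\theta_k\to0$ by (B1), and so $z_k=I_k$ eventually. But $I_k=1$ infinitely often a.s. by the Borel–Cantelli lemma. Hence $z_k=1$ infinitely often a.s. Along these indices, $\hat\theta_k\to0$ and $|\hat\theta_{k+1}|\to1$. The first limit gives C.5, and the two together show that the iterates do not converge.

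The same example applies to 2SG. Take $a_k=n^{-2/3}$ and $G_k=\hat\theta_k+n^{1/3}z_k\sigma_k$, and use $e_k^{(+)}$ to set $\overline H_k$. The recursion is again (B1).
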